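# Cover's Universal Gambling Scheme Is Consistent in Mean for Every Stationary Binary Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C(x)$ be the prefix complexity of the binary string $x$ for any fixed universal prefix machine, and let $Q(x)=\sum_z 2^{-C(xz)}$. After seeing $x$, Cover's universal gambling scheme stakes the proportion $b^*(a|x)=Q(xa)/Q(x)$ of its capital on the symbol $a$. Cover proposed these proportions as conditional probabilities, and proved that they give the optimal long-run growth of capital on ergodic processes.

We show that the individual bets are asymptotically correct. For every stationary binary process, computable or not, with entropy rate $H$,

$$E\,\big|b^*(1|X_1^n)-\Pr\{X_{n+1}=1|X_1^n\}\big|\to0,\qquad E\big[-\log b^*(X_{n+1}|X_1^n)\big]\to H,$$

with no averaging over $n$. By a theorem of Bailey, no scheme achieves the first convergence almost surely for all such processes.

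There is also a uniform result. Suppose some gambling system attains the optimal expected growth rate uniformly on a class of stationary binary processes. Then the number of bets at which the expected logarithmic return of $b^*$ falls short of $1-H$ by more than $\epsilon$ is bounded uniformly on the class. The converse holds too.

The proof rests on a property of individual sequences. Given finitely many enumerable, summable weightings of the finite strings, their predictions over a fixed horizon are nearly mixtures of just two forecasts, with error small relative to $Q$, at all but boundedly many prefixes of any sequence.

## 1. Introduction

Cover [1] constructed a gambling scheme $b^*$ that earns at least $2^{n-C(x)}$ on every string $x$ of length $n$. He showed that it attains the growth rate $1-H$ on every ergodic process, and he suggested that its bets are the conditional probabilities sought in Solomonoff's theory of induction. A growth rate, however, is an average over time. It allows the bets to be badly wrong at infinitely many fixed times, even on a coin. We prove that this never happens for a stationary process, so that the suggestion is correct in mean (Theorem 7).

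Earlier results fall into three groups.

For *computable* sources, Solomonoff [3] proved that his own universal predictor has finite total expected squared error. In the same paper he compared it with $b^*$ and judged his own superior. Such arguments depend on the prior dominating the source. For a smooth family with a noncomputable parameter they give a cumulative bound of order $\log n$; see Hutter [10].

For *arbitrary stationary ergodic* sources, the conditional probabilities of any universal code converge in Cesàro mean; see Ryabko [8], and Dębowski and Steifer [9]. This covers $b^*$, but it does not control any particular bet.

Finally, there are *specially built estimators*, which answer questions posed by Cover in [2]. Bailey [4] and Ryabko [5] showed that no scheme is almost surely consistent for all ergodic processes. Ornstein [6] constructed one that is consistent in mean. Morvai, Yakowitz and Algoet [7] converted any universal code into a new estimator that is consistent in expected divergence.

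We show that $b^*$ is consistent in expected divergence as it stands, for every universal machine. We know of no earlier result of this kind for $b^*$, even for coins of arbitrary bias. Predictors based on complexity can fail to converge. Prediction from monotone complexity fails on some computable sources [11], and a universal semimeasure can fail on a Martin-Löf random sequence [12]. Nor does consistency follow from Cover's lower bound on capital (Example 3).

The proof uses the fact that $Q$ is built from programs that halt. Because of this, the weight discovered between any two stages of computation is itself a betting scheme. Section 3 deduces that finitely many such schemes behave almost like mixtures of two, an old part and a new part. Section 5 applies this to many copies of $b^*$ started at consecutive times. If $b^*$ tended to err on its $n$th bet, stationarity would make each copy err on its own $n$th bet. Two forecasts cannot account for so many errors without losing capital faster than Section 4 permits.

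## 2. Preliminaries

Logarithms are to base 2, except for $\ln$. The length of a string $x$ is $\ell(x)$, and $\Lambda$ is the empty string. A *sequential gambling system* is a function $b(a|x)\ge0$ with $b(0|x)+b(1|x)=1$. Its capital is given by $S(\Lambda)=1$ and $S(xa)=2b(a|x)S(x)$.

A function $f:\{0,1\}^*\to[0,\infty)$ is *enumerable* if it is the limit of a computable nondecreasing sequence of rational-valued functions $f_t$. We always take $f_0=0$, and each $f_t$ to have finite support.

Fix a universal prefix machine. Let $C(x)$ be the length of its shortest program for $x$, and put $m(x)=2^{-C(x)}$. Then $m$ is enumerable and $\sum_x m(x)\le1$. We use the coding theorem of Levin [14] and Chaitin [15]:

$$f\text{ enumerable and }\sum_x f(x)<\infty\quad\Longrightarrow\quad f\le K m\ \text{ for some constant }K. \tag{1}$$

**Definition:** Let

$$Q(x)=\sum_{z\in\{0,1\}^*}m(xz),\qquad b^*(a|x)=\frac{Q(xa)}{Q(x)},\qquad \bar b(a|x)=\frac{Q(xa)}{Q(x0)+Q(x1)}. \tag{2}$$

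The formula for $b^*$ is Eq. (65) of [1]. Since $Q(x)=m(x)+Q(x0)+Q(x1)$, it leaves the proportion $m(x)/Q(x)$ unstaked. The system $\bar b$ reallocates this proportion, as the text of [1] prescribes. We work with $b^*$, and the results pass to $\bar b$ because $\bar b\ge b^*$.

Recall that $C(uy)\le C(u)+C(y)+O(1)$, and that $|C(ay)-C(y)|=O(1)$ for a symbol $a$. Summing over $y=xz$ gives a constant $c\ge1$, fixed from now on, such that

$$Q(ux)\ge 2^{-C(u)-c}\,Q(x), \tag{3}$$

$$2^{-c}Q(x)\le Q(ax)\le 2^{c}Q(x), \tag{4}$$

for all strings $u,x$ and symbols $a$. Approximate shift invariance of this sort has also been used for stationary processes by Dębowski [16].

Our first theorem says that the unstaked proportion is seldom large. Lempp, Miller, Ng and Turetsky, in unpublished work reported in [13], showed that $m(x)/M(x)\to0$ along every sequence, where $M$ is the Solomonoff–Levin semimeasure. We need a version with the smaller denominator $Q$ and a uniform count.

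**Theorem 1.** For every $\epsilon>0$ there is an $N$ such that no binary sequence has more than $N$ prefixes $x$ with $m(x)>\epsilon Q(x)$.

**Proof:** For each $k\ge1$ we enumerate a weight function $a_k$, initially zero. Write $A_k(x)=\sum_z a_k(xz)$. At stage $t$, call $x$ *deficient* if currently $A_k(x)<m_t(x)$. As long as there is a chain of $4^k$ deficient strings, each a proper prefix of the next, do the following. Let $\delta$ be the least value of $m_t(x)-A_k(x)$ on the chain, and add $\delta$ to $a_k$ at the longest string of the chain.

Each step removes at least one of the finitely many deficient strings, so the stage ends. Each step also raises

$$\sum_x\min\{A_k(x),m_t(x)\}$$

by at least $4^k\delta$. This sum never decreases and never exceeds 1. Hence $\sum_x a_k(x)\le4^{-k}$.

In the limit, every sequence has fewer than $4^k$ prefixes with $A_k(x)<m(x)$. Otherwise $4^k$ of them would all be deficient at the end of some stage.

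The function $\sum_k2^ka_k$ is enumerable and summable. By (1), $A_k(x)\le K2^{-k}Q(x)$, with $K$ independent of $k$ and $x$. Choose $k$ so that $K2^{-k}\le\epsilon$, and let $N=4^k$. ∎

## 3. Reduction to two forecasts

A *forecast* is a function $p:\{0,1\}^*\to[0,1]$ with $p(\Lambda)=1$ and $p(w)\ge p(w0)+p(w1)$.

Fix a finite family $(f^i)_{i\in I}$ of enumerable, summable functions, and put $F^i(x)=\sum_z f^i(xz)$.

**Definition:** A string $x$ is *$(L,\gamma)$-regular* for this family if there are two forecasts $p,p'$ and numbers $\alpha_i,\alpha_i'\in[0,F^i(x)]$ such that

$$\big|F^i(xw)-\alpha_i\,p(w)-\alpha_i'\,p'(w)\big|\le\gamma\,Q(x)\qquad\text{for all } i\in I,\ \ell(w)\le L. \tag{5}$$

The forecasts may depend on $x$, but they are the same for all $i$.

**Theorem 2.** For every such family, every $L\ge1$ and every $\gamma>0$, there is an $N$ such that no binary sequence has more than $N$ prefixes that fail to be $(L,\gamma)$-regular.

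**Proof:** We construct an enumerable, summable function $\beta$ that is at least a fixed fraction of $Q(x)$ at every irregular $x$. Then (1) and Theorem 1 finish the argument.

*Step 1: a concave function.* For $v\in[0,\infty)^I$ let $|v|=\sum_i v_i$, let $\|v\|$ be the Euclidean norm, and let $\bar v=v/|v|$ when $v\neq0$. We use the Gini impurity

$$\psi(v)=|v|\,(1-\|\bar v\|^2),\qquad \psi(0)=0.$$

It satisfies $0\le\psi(v)\le|v|$. If nonnegative vectors $v^j$ satisfy $\sum_jv^j\le v$ coordinatewise, then

$$\psi(v)-\sum_j\psi(v^j)\ \ge\ \sum_{j:\,v^j\ne0}|v^j|\,\|\bar v^j-\bar v\|^2\ \ge\ 0. \tag{6}$$

Indeed, when $\sum_jv^j=v$, the vector $\bar v$ is the weighted mean of the $\bar v^j$, and the first relation is the usual identity for a variance. In general, adjoin $v-\sum_jv^j$ as one more vector and drop its two nonnegative contributions.

For stages $r\le s$, let $V_{r,s}(x)$ be the vector with coordinates $\sum_z\big(f^i_s(xz)-f^i_r(xz)\big)$. This is the weight above $x$ discovered between the two stages. We have $V_{r,t}=V_{r,s}+V_{s,t}$ for $r\le s\le t$, and

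$$V_{r,s}(x)\ge V_{r,s}(x0)+V_{r,s}(x1). \tag{7}$$

By (1) there is a constant $B$ with $|V_{r,s}(x)|\le BQ(x)$ for all $r,s,x$. Define

$$G_{r,s}(x)=\psi(V_{r,s}(x))-\sum_{\ell(z)=L}\psi(V_{r,s}(xz)).$$

By (6) and (7), $G_{r,s}(x)\ge0$.

When $G_{r,s}(x)$ is small, one forecast describes all the coordinates. To see this, write $V=V_{r,s}$ and put $p(w)=|V(xw)|/|V(x)|$. If $V(x)=0$, let $p$ be any forecast. For $k\le L$, (6) and (7) give

$$\psi(V(x))-\sum_{\ell(w)=k}\psi(V(xw))\le G_{r,s}(x).$$

By (6) again, $|V(xw)|\,\|\bar V(xw)-\bar V(x)\|^2\le G_{r,s}(x)$ whenever $\ell(w)\le L$ and $V(xw)\ne0$. Therefore

$$\big\|V(xw)-p(w)V(x)\big\|\le\sqrt{BQ(x)\,G_{r,s}(x)}\qquad\text{for all }\ell(w)\le L. \tag{8}$$

*Step 2: the cheapest partition of the stages.* Choose a rational $\kappa>0$ with

$$2\sqrt{\kappa B(B+1)}\le\gamma/2. \tag{9}$$

Fix $T\ge1$. For a set of stages $\Pi=\{0=t_0<t_1<\dots<t_h=T\}$, put

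$$\Gamma(\Pi,x)=\sum_{j=1}^h\Big[\psi\big(V_{t_{j-1},t_j}(x)\big)+\kappa\,\psi\big(V_{0,t_j}(x)\big)\Big],$$

$$\Psi_T(x)=\min_\Pi\Gamma(\Pi,x),\qquad \Delta_T(x)=\Psi_T(x)-\sum_{\ell(z)=L}\Psi_T(xz).$$

Since $\Psi_T(xz)\le\Gamma(\Pi,xz)$, every $\Pi$ satisfies

$$\Gamma(\Pi,x)-\sum_{\ell(z)=L}\Psi_T(xz)\ \ge\ \sum_{j=1}^h\Big[G_{t_{j-1},t_j}(x)+\kappa\,G_{0,t_j}(x)\Big]. \tag{10}$$

In particular $\Delta_T\ge0$. The function $\Psi_T$ has finite support, and the choice $\Pi=\{0,T\}$ shows that $\Psi_T(x)\le(1+\kappa)BQ(x)$. Also $\sum_{\ell(x)=k}Q(x)\le1$ for each $k$. Telescoping gives

$$\sum_x\Delta_T(x)=\sum_{\ell(x)<L}\Psi_T(x)\le(1+\kappa)BL. \tag{11}$$

Now take any $x$ and any stage $s\le T$. Let $\Pi$ be optimal for $x$, and let $r$ be the largest element of $\Pi$ not exceeding $s$. We claim that

$$\kappa\,G_{0,r}(x)\le\Delta_T(x),\qquad G_{r,s}(x)\le\Delta_T(x)+\kappa\,|V_{0,s}(x)|. \tag{12}$$

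The first inequality follows from (10) for $\Pi$, and is trivial if $r=0$. The second is trivial if $r=s$. If $r<s$, let $\Pi'=\Pi\cup\{s\}$. By (6), splitting an interval of stages does not increase the sum of the terms $\psi(V_{t_{j-1},t_j}(x))$. The only new term is $\kappa\psi(V_{0,s}(x))$. Thus

$$\Gamma(\Pi',x)\le\Psi_T(x)+\kappa|V_{0,s}(x)|.$$

Since $r$ and $s$ are consecutive in $\Pi'$, inequality (10) for $\Pi'$ proves the claim.

*Step 3: an enumerable, summable bound.* Define

$$\beta_s(x)=\min_{0\le r\le s}\big[G_{0,r}(x)+G_{r,s}(x)\big]-\kappa|V_{0,s}(x)|,\qquad\beta(x)=\sup_s\beta_s(x).$$

The numbers $\beta_s(x)$ are rational and computable from $s$ and $x$, and $\beta_0=0$. So $\beta$ is nonnegative and can be approximated computably from below. By (12),

$$\max_{s\le T}\beta_s(x)\le(1+1/\kappa)\Delta_T(x).$$

Sum over $x$, use (11), and let $T\to\infty$. This gives $\sum_x\beta(x)\le(1+1/\kappa)(1+\kappa)BL$. By (1), $\beta\le Km$ for some $K$.

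*Step 4: conclusion.* Suppose $Km(x)\le\kappa Q(x)$. Choose $s$ so large that the $i$th coordinate of $V_{0,s}(x)$ is within $\gamma Q(x)/2$ of $F^i(x)$, for every $i$. The weight still undiscovered above $xw$ is no greater than that above $x$, so the same bound holds at every $xw$.

Since $\beta_s(x)\le\kappa Q(x)$, there is an $r\le s$ with

$$G_{0,r}(x)+G_{r,s}(x)\le\kappa(B+1)Q(x).$$

Let $\alpha=V_{0,r}(x)$ and $\alpha'=V_{r,s}(x)$, and let $p,p'$ be the corresponding forecasts from Step 1. Two applications of (8), together with (9), give (5).

Thus every irregular $x$ has $m(x)>(\kappa/K)Q(x)$, and Theorem 1 applies. ∎

**Remark:** Take the $f^i$ to be the functions $2^{-C}$ of finitely many universal machines. Each $F^i$ is then within a constant factor of $Q$. Theorem 2 shows that on *every* sequence, the machines' conditional distributions for the next $L$ symbols are asymptotically collinear.

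**Remark:** Inequality (7) is where halting is used. A monotone machine can lengthen an output that it has already printed, so the increments of Solomonoff's semimeasure need not satisfy (7). We make no claim about that semimeasure.

## 4. Stochastic estimates

Let $\{X_i\}$ be a stationary binary process, extended to all integer times. Ergodicity is not assumed. Write $X_i^j=(X_i,\dots,X_j)$, and let $\mathcal F_k$ be the $\sigma$-field generated by the $X_i$ with $i\le k$. Put

$$P_k(a)=\Pr\{X_{k+1}=a\,|\,\mathcal F_k\},\qquad H=E[-\log P_0(X_1)]=\lim_j H(X_1^j)/j.$$

We measure the error of a single bet in two ways:

$$d_n=E\big[-\log b^*(X_{n+1}|X_1^n)\big]-H,\qquad e_n=E\sum_a\big|b^*(a|X_1^n)-P_n(a)\big|. \tag{13}$$

The expected logarithmic return of this bet is $1-H-d_n$. A gambler who knows the law and the infinite past obtains $1-H$.

We use two elementary facts. The first is Pinsker's inequality,

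$$\Big(\sum_a|q(a)-P(a)|\Big)^2\le2\sum_aP(a)\ln\frac{P(a)}{q(a)}. \tag{14}$$

It holds for a probability $P$ and any $q\ge0$ of total mass at most 1, as one sees by giving the missing mass to an extra symbol. In particular $d_n\ge e_n^2/(2\ln2)\ge0$.

The second is that, for integrable $W$,

$$E\,2^{-W}\le1\quad\Longrightarrow\quad E(W-2)^+\le EW. \tag{15}$$

This follows by taking expectations in $(w-2)^+\le w+(2^{-w}-1)\log e$.

Let

$$\rho(J)=\frac{E\,C(X_1^J)+c}{J}-H.$$

The next theorem bounds the loss over any $J$ consecutive bets, however late they occur. It also bounds $d_n$ in terms of $e_n$.

**Theorem 3.** For every stationary binary process, every $n\ge0$ and every $J\ge1$,

a) $\quad d_n+d_{n+1}+\dots+d_{n+J-1}\le J\rho(J)$;

b) $\quad d_n\le4(1+cJ)\,e_n+\rho(J)$.

**Proof:** The sum in a) equals $E\log Q(X_1^n)-E\log Q(X_1^{n+J})-JH$. By (3),

$$\log Q(X_1^{n+J})\ge\log Q(X_{J+1}^{J+n})-C(X_1^J)-c.$$

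Since $X_{J+1}^{J+n}$ has the same law as $X_1^n$, part a) follows.

For b), put

$$W_i=\log\frac{P_0(X_1)}{b^*(X_1|X_{1-i}^0)},\qquad R=2+2cJ.$$

Then $EW_i=d_i$ and $E\,2^{-W_i}\le1$. By (4), $|W_{i+1}-W_i|\le2c$. Hence $(W_n-R)^+\le(W_{n+i}-2)^+$ for $0\le i<J$. Average over $i$, and use (15) and part a). This gives

$$E(W_n-R)^+\le\rho(J).$$

For $0\le t<1$ we have $\min\{R,-\log(1-t)\}\le2Rt$, as is seen by treating $t\le1/2$ and $t>1/2$ separately. Apply this with $t=1-b^*(a|X_{1-n}^0)/P_0(a)$, for those $a$ with $b^*(a|X_{1-n}^0)<P_0(a)$. It gives

$$E\min\{R,W_n^+\}\le2Re_n.$$

Adding the last two bounds proves b). ∎

The following is a form of Solomonoff's convergence inequality [3]. Let

$$\pi_k=\prod_{i=0}^{k-1}P_i(X_{i+1}),$$

the conditional probability, given $\mathcal F_0$, of the observed block $X_1^k$.

**Theorem 4.** Let $p$ be an $\mathcal F_0$-measurable random forecast, let $\delta>0$, and put

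$$Y_k=\frac{\sum_a\big|p(X_1^ka)-p(X_1^k)P_k(a)\big|}{p(X_1^k)+\delta\pi_k}.$$

Then $\sum_{k=0}^{J-1}EY_k^2\le2\ln(1+1/\delta)$ for every $J$.

**Proof:** Let

$$\xi_k=p(X_1^k)+\delta\pi_k,\qquad q_k(a)=\big(p(X_1^ka)+\delta\pi_kP_k(a)\big)/\xi_k.$$

Then $q_k$ has total mass at most 1, $Y_k=\sum_a|q_k(a)-P_k(a)|$, and $q_k(X_{k+1})=\xi_{k+1}/\xi_k$. By (14),

$$\sum_{k<J}EY_k^2\le2E\sum_{k<J}\ln\frac{P_k(X_{k+1})}{q_k(X_{k+1})}=2E\ln\frac{\pi_J\,\xi_0}{\xi_J}.$$

Finally, $\xi_0=1+\delta$ and $\xi_J\ge\delta\pi_J$. ∎

## 5. Consistency of the universal scheme

We now compare $J$ copies of $b^*$ started at consecutive times.

**Theorem 5.** Let $0<\theta<1$, and let $J\ge3/\theta$ be an integer. There is an $N$, depending only on $\theta$, $J$ and the universal machine, such that every stationary binary process with $\rho(J)\le\theta^2$ satisfies

$$\#\{n:\ e_n>20\sqrt\theta\}\le N.$$

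**Proof:** Put

$$\delta=2^{-2-\theta J},\qquad\gamma=\theta^2\,\delta\,2^{-(c+1)J}.$$

Apply Theorem 2 with $L=J$ to the family $f^u(y)=m(uy)$, indexed by the strings $u$ with $\ell(u)\le J$. For this family $F^u(x)=Q(ux)$. Let $N_0$ be the resulting bound on the number of irregular prefixes. Taking expectations, every process satisfies

$$\sum_{i\ge0}\Pr\{X_1^i\text{ is irregular}\}\le N_0. \tag{16}$$

For each regular string, fix forecasts and coefficients satisfying (5). For each irregular string, fix two arbitrary forecasts.

Let $n\ge J$. For $0\le k<J$, cut the window $X_{k-n+1}^k$, which has length $n$, into three pieces:

$$u_k=X_{k-n+1}^{J-n},\qquad x=X_{J-n+1}^0,\qquad z_k=X_1^k.$$

Their lengths are $J-k$, $n-J$ and $k$. The middle piece $x$ does not depend on $k$. Its two forecasts $p,p'$ are $\mathcal F_0$-measurable; let $Y_k,Y_k'$ be the corresponding variables of Theorem 4. By stationarity, for each $k$,

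$$e_n=EZ_k,\qquad\text{where}\quad Z_k=\sum_a\big|b^*(a|u_kxz_k)-P_k(a)\big|\le2. \tag{17}$$

Let $\mathcal A_k$ be the event that all three of the following hold:

i) $x$ is regular;

ii) $\pi_k\ge\theta2^{-J}$;

iii) $Q(u_kxz_k)\ge\delta\,\pi_k\,Q(u_kx)$.

Condition ii) fails with probability at most $\theta$, since $z_k$ has at most $2^J$ values. For iii), consider

$$D_k=\log\frac{\pi_k\,Q(u_kx)}{Q(u_kxz_k)}.$$

Conditioning on $\mathcal F_0$ shows that $E\,2^{-D_k}\le1$. By stationarity and Theorem 3a),

$$ED_k=d_{n-k}+\dots+d_{n-1}\le J\rho(J)\le\theta^2J.$$

So (15) and Markov's inequality give $\Pr\{D_k>2+\theta J\}\le\theta$. This is the probability that iii) fails. Hence

$$\Pr(\mathcal A_k^c)\le\Pr\{X_1^{n-J}\text{ is irregular}\}+2\theta. \tag{18}$$

Now work on $\mathcal A_k$. Write $q=Q(u_kxz_k)$, $\alpha=\alpha_{u_k}$ and $\alpha'=\alpha'_{u_k}$. By ii), iii) and (4),

$$q\ge\delta\,\theta\,2^{-J}\,2^{-cJ}\,Q(x).$$

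The error $\gamma Q(x)$ in (5) is therefore at most $\theta q$. Using (5) with $w=z_k$, $z_k0$ and $z_k1$, we obtain

$$qZ_k\le3\theta q+\alpha\sum_a\big|p(z_ka)-p(z_k)P_k(a)\big|+\alpha'\sum_a\big|p'(z_ka)-p'(z_k)P_k(a)\big|. \tag{19}$$

By (5), $\alpha p(z_k)\le(1+\theta)q\le2q$. By iii) and $\alpha\le Q(u_kx)$, we also have $\alpha\delta\pi_k\le q$. Thus

$$\alpha\,\big(p(z_k)+\delta\pi_k\big)\le3q,$$

and the same holds for $\alpha'$ and $p'$. Dividing (19) by $q$ gives

$$Z_k\le3\theta+3Y_k+3Y_k'\qquad\text{on }\mathcal A_k. \tag{20}$$

Since $\theta J\ge3$, we have $1+1/\delta\le2^{3+\theta J}\le2^{2\theta J}$. Theorem 4 and the Cauchy–Schwarz inequality yield

$$\frac1J\sum_{k<J}EY_k\le\sqrt{4\theta\ln2}\le2\sqrt\theta,$$

and likewise for $Y'_k$. Average (17) over $k$, and use (18) and (20). The result is

$$e_n\le2\Pr\{X_1^{n-J}\text{ is irregular}\}+7\theta+12\sqrt\theta.$$

If $n\ge J$ and $e_n>20\sqrt\theta$, the probability on the right must exceed $\sqrt\theta/2$. By (16), we may take $N=J+2N_0/\sqrt\theta$. ∎

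We can now identify the classes on which $b^*$ makes boundedly many bad bets. The equivalence of b) and c) below belongs to the classical theory of universal coding; compare Davisson [17]. The new statement is that they imply a).

**Theorem 6.** For a class $\mathcal P$ of stationary binary processes, the following are equivalent.

a) For every $\epsilon>0$, the number of $n$ with $d_n>\epsilon$ is bounded uniformly on $\mathcal P$.

b) Some sequential gambling system, computable or not, achieves $\frac1nE\log S(X_1^n)\to1-H$ uniformly on $\mathcal P$.

c) $H(X_1^n)/n\to H$ uniformly on $\mathcal P$.

**Proof:** For every gambling system, $2^{-n}S$ is a probability distribution on the strings of length $n$. Therefore

$$\frac1nE\log S(X_1^n)\le1-\frac{H(X_1^n)}n\le1-H. \tag{21}$$

This shows that b) implies c).

Assume a). By Theorem 3a), $0\le d_i\le\rho(1)\le\max_aC(a)+c$. So $\frac1n\sum_{i<n}d_i\to0$ uniformly on $\mathcal P$. The system $\bar b$ achieves

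$$\frac1nE\log S(X_1^n)\ge1-H-\frac1n\sum_{i<n}d_i.$$

With (21), this gives b).

Assume c). We first show that $\rho(J)\to0$ uniformly on $\mathcal P$. Fix $j$. Divide a string of length $J\ge j$ into $r=\lfloor J/j\rfloor$ blocks of length $j$ and a remainder. Let $\hat H$ be the entropy of the empirical distribution of the blocks. At most $2^{r\hat H}$ arrangements of blocks have this distribution. Describing $J$, the block counts, the arrangement and the remainder gives

$$C(X_1^J)\le r\hat H+c_j\log(J+1),$$

where $c_j$ depends only on $j$ and the machine. By stationarity and the concavity of entropy, $E\hat H\le H(X_1^j)$. Hence

$$0\le\rho(J)\le\frac{H(X_1^j)}j-H+\frac{c_j\log(J+1)+c}J.$$

Letting first $J$ and then $j$ grow proves the uniform convergence.

Given $\epsilon>0$, make the following choices in order:

1. Choose $j$ with $\rho(j)\le\epsilon/2$ on $\mathcal P$.
2. Choose $\theta\in(0,1)$ with $80(1+cj)\sqrt\theta\le\epsilon/2$.
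3. Choose $J\ge3/\theta$ with $\rho(J)\le\theta^2$ on $\mathcal P$.

By Theorem 3b), applied with $j$, the inequality $d_n>\epsilon$ implies $e_n>20\sqrt\theta$. Theorem 5 now gives a). ∎

**Theorem 7.** For every universal prefix machine and every stationary binary process with entropy rate $H$,

$$E\big[-\log b^*(X_{n+1}|X_1^n)\big]\to H, \tag{22}$$

$$E\,\big|b^*(1|X_1^n)-\Pr\{X_{n+1}=1|X_1^n\}\big|\to0. \tag{23}$$

Both statements also hold for $\bar b$. In particular, its capital satisfies

$$E\log\frac{S(X_1^{n+1})}{S(X_1^n)}\to1-H. \tag{24}$$

**Proof:** A class consisting of one process satisfies condition c) of Theorem 6. So $d_n\to0$, which is (22).

Let $b$ be either $b^*$ or $\bar b$. The expected divergence of $b(\cdot|X_1^n)$ from the true conditional law given $X_1^n$ is

$$E[-\log b(X_{n+1}|X_1^n)]-H(X_{n+1}|X_1^n).$$

It is nonnegative. It is at most $d_n$, because $b\ge b^*$ and $H(X_{n+1}|X_1^n)\ge H$. Now (14) gives (23) for both schemes. Since $H(X_{n+1}|X_1^n)\to H$, we also obtain (22) for $\bar b$, and this is (24). ∎

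**Remark:** By stationarity, $e_n\to0$ also says that $b^*(1|X_{1-n}^0)$ converges in mean to $\Pr\{X_1=1|\mathcal F_0\}$. Thus $b^*$ solves, in mean, both the forward and the backward estimation problems of [2].

**Remark:** The convergence in (23) cannot be made almost sure. For every scheme there is a stationary ergodic binary process on which it fails to converge almost surely [4, 5].

## 6. Special cases

**Example 1 (Finite Memory):** We have

$$H(X_1^n)-nH=I(X_1^n;X_{-\infty}^0).$$

This is at most $k$ for a stationary Markov chain of order $k$. It is at most $\log s$ for a stationary hidden Markov process with $s$ states. Both classes therefore satisfy condition c) of Theorem 6.

So for each $s$ and $\epsilon$ there is one number $N$ with the following property. Against any stationary hidden Markov source with at most $s$ states, all but $N$ bets of $b^*$ have expected logarithmic return within $\epsilon$ of $1-H$. The transition probabilities may be arbitrary real numbers, and no mixing condition is needed.

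**Example 2 (Late Errors):** Theorem 6 bounds the number of bad bets. Their times cannot be bounded uniformly, even for coins.

For $k\ge1$, let $\mu_k$ be the law of a coin with $\Pr\{1\}=2^{-k}$. Let $T_k$ be the set of strings of length $2^k$ whose first 1 lies in the second half. Then $\mu_k(T_k)=y(1-y)$, where $y=(1-2^{-k})^{2^{k-1}}\in[1/2,e^{-1/2}]$. Hence $\mu_k(T_k)>1/5$.

Put $g(k)=\sum_{x\in T_k}Q(x)$. The union of the $T_k$ is prefix-free, so $\sum_kg(k)\le1$. Apply (1) to the function equal to $g(k)\mu_k(x)$ at $x1$ for $x\in T_k$, and zero elsewhere. We obtain an $\eta>0$, independent of $k$, such that

$$Q(x1)\ge\eta\,g(k)\,\mu_k(x)\qquad\text{for all }x\in T_k.$$

The strings in $T_k$ with $Q(x)>10\,g(k)\mu_k(x)$ have total $\mu_k$-probability at most $1/10$. So with probability at least $1/10$, the scheme stakes at least $\eta/10$ on a 1 after $2^k$ tosses. The true probability is $2^{-k}$. Thus $e_n$ does not tend to zero uniformly over coins.

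**Example 3 (The Capital Bound Is Not Enough):** For a fair coin,

$$E[2^nQ(X_1^n)]=\sum_{\ell(y)\ge n}m(y)\to0.$$

Choose $n_1<n_2<\cdots$ so that this quantity is at most $4^{-k}$ at $n=n_k$. Let $\nu$ be the law of independent bits that are fair, except that $\Pr\{1\}=3/4$ at the times $n_k+1$. Consider the system that divides its capital in proportion to $Q(xa)+\nu(xa)$.

This system earns at least $2^{n-C(x)-1}$ on every string $x$ of length $n$, which is Cover's guarantee up to a factor of 2. On the other hand, $2^{n_k}\nu(x)\ge2^{-k}$ for every $x$ of length $n_k$. So $Q(X_1^{n_k})/\nu(X_1^{n_k})\to0$ in mean under the fair coin. The bet on a 1 at time $n_k+1$ therefore tends to $3/4$ in probability, and the system is inconsistent.

## 7. Conclusions

The proportions of Cover's scheme are defined by program lengths alone, with no reference to a statistical model. They nevertheless converge in mean to the true conditional probabilities of every stationary binary process, for every universal prefix machine. The optimal growth rate $1-H$ is thus approached, in expectation, by the single bets and not only by their average. On any class of stationary processes where some gambler attains the optimal expected rate uniformly, the scheme falls short in expectation by more than a given amount on only boundedly many bets.

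## References

1. Cover, T.M., "Universal Gambling Schemes and the Complexity Measures of Kolmogorov and Chaitin," Technical Report No. 12, Department of Statistics, Stanford University, 1974.

2. Cover, T.M., "Open Problems in Information Theory," IEEE–USSR Joint Workshop on Information Theory, pp. 35–36, 1975.

3. Solomonoff, R.J., "Complexity-Based Induction Systems: Comparisons and Convergence Theorems," IEEE Trans. Information Theory, 24, pp. 422–432, 1978.

4. Bailey, D.H., "Sequential Schemes for Classifying and Predicting Ergodic Processes," Ph.D. thesis, Stanford University, 1976.

5. Ryabko, B.Ya., "Prediction of Random Sequences and Universal Coding," Problems of Information Transmission, 24, pp. 87–96, 1988.

6. Ornstein, D.S., "Guessing the Next Output of a Stationary Process," Israel J. Math., 30, pp. 292–296, 1978.

7. Morvai, G., Yakowitz, S., and Algoet, P., "Weakly Convergent Nonparametric Forecasting of Stationary Time Series," IEEE Trans. Information Theory, 43, pp. 483–498, 1997.

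8. Ryabko, B., "Compression-Based Methods for Nonparametric Density Estimation, On-line Prediction, Regression and Classification for Time Series," arXiv:cs/0701036.

9. Dębowski, Ł., and Steifer, T., "Universal Coding and Prediction on Ergodic Martin-Löf Random Points," arXiv:2005.03627.

10. Hutter, M., "On Universal Prediction and Bayesian Confirmation," arXiv:0709.1516.

11. Hutter, M., "Sequential Predictions Based on Algorithmic Complexity," J. Computer and System Sciences, 72, pp. 95–117, 2006.

12. Hutter, M., and Muchnik, A., "On Semimeasures Predicting Martin-Löf Random Sequences," arXiv:0708.2319.

13. Andreev, M., and Kumok, A., "The Sum $2^{KM(x)-K(x)}$ over All Prefixes $x$ of Some Binary Sequence Can Be Infinite," arXiv:1401.1467.

14. Levin, L.A., "Laws of Information Conservation (Nongrowth) and Aspects of the Foundation of Probability Theory," Problems of Information Transmission, 10, pp. 206–210, 1974.

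15. Chaitin, G.J., "A Theory of Program Size Formally Identical to Information Theory," JACM, 22, pp. 329–340, 1975.

16. Dębowski, Ł., "Hilberg Exponents: New Measures of Long Memory in the Process," arXiv:1403.1757.

17. Davisson, L.D., "Universal Noiseless Coding," IEEE Trans. Information Theory, 19, pp. 783–795, 1973.
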